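\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Chain Rule Proof of the Submartingale Property of $E_0$ for Binary Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $W$ be a binary input discrete memoryless channel (B-DMC), not necessarily symmetric. When its two inputs are equally likely, Gallager's function \cite[p.~138]{gallager} is $E_0(\rho,W)=-\log F(W)$, where
\begin{equation}\label{eq:F}
F(W)=\sum_{y}\left[\frac12 W(y\mid 0)^{\frac{1}{1+\rho}}+\frac12 W(y\mid 1)^{\frac{1}{1+\rho}}\right]^{1+\rho}.
\end{equation}
We use natural logarithms and leave the dependence of $F$ on $\rho$ implicit.

This note gives a short proof of the theorem of Alsan and Telatar \cite{AT12,AT14} that, for every B-DMC $W$ and every $\rho\geq0$,
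\begin{equation}\label{eq:main}
E_0(\rho,W^-)+E_0(\rho,W^+)\geq 2E_0(\rho,W).
\end{equation}
Under the same assumptions we prove the stronger relation
\begin{equation}\label{eq:additive}
F(W^-)+F(W^+)\leq 2F(W).
\end{equation}
Here $W^-$ and $W^+$ are the channels that Ar{\i}kan's polarization step \cite{arikan} builds from two uses of $W$:
\begin{align}
\label{eq:minus} W^-(y_1y_2\mid u_1)&=\frac12\sum_{u_2\in\{0,1\}}W(y_1\mid u_1\oplus u_2)\,W(y_2\mid u_2),\\
\label{eq:plus} W^+(y_1y_2u_1\mid u_2)&=\frac12\,W(y_1\mid u_1\oplus u_2)\,W(y_2\mid u_2).
\end{align}

For $\rho=1$ both relations go back to \cite{arikan}, where \eqref{eq:additive} is stated in terms of the Bhattacharyya parameter. The proof of \eqref{eq:main} in \cite{AT12} computes $E_0(\rho,W^\pm)$ explicitly, establishes an inequality in two variables, and averages it by means of monotonicity lemmas and a correlation inequality. For symmetric channels, Goela and Raginsky \cite{GR} reduce relations of the form \eqref{eq:additive}, for a class of functionals that includes $F$, to a numerically verifiable condition on binary symmetric subchannels.

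The observation made here is that the chain rule for Shannon entropy, applied separately at each pair of outputs, gives \eqref{eq:additive} as soon as one function of one variable is known to be concave. That concavity is due to Guill\'en i F\`abregas, Land and Martinez \cite[Lemma~1]{GLM}, who used it to compare channels of equal capacity. The Appendix gives a shorter proof of it for $\rho\geq0$, using only first derivatives and the hyperbolic parametrization of \cite{AT12}. The representation of $F$ as an average over posterior distributions is due to Ar{\i}kan and Telatar (see \cite[Lemma~1]{AT12}), and is also proved there.

\begin{IEEEproof}
Fix $\rho\geq 0$. Lemmas \ref{lem:rep} and \ref{lem:concave} in the Appendix provide a concave function $\phi$ on $[0,\log2]$ such that every B-DMC $V$, with uniform input $X$ and output $Y$, satisfies
\begin{equation}\label{eq:rep}
F(V)=\sum_y \Pr(Y=y)\,\phi\bigl(H(X\mid Y=y)\bigr).
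\end{equation}
Here and below, values of probability zero are omitted.

Send independent uniform bits $X_1,X_2$ through independent copies of $W$, and let $\mathbf Y=(Y_1,Y_2)$ be the pair of outputs. The bits $U_1=X_1\oplus X_2$ and $U_2=X_2$ are again independent and uniform. By \eqref{eq:minus} and \eqref{eq:plus}, $W^-$ is the channel from $U_1$ to $\mathbf Y$, and $W^+$ is the channel from $U_2$ to $(\mathbf Y,U_1)$.

Fix a pair $\mathbf y=(y_1,y_2)$ and put
\begin{equation*}
a_i=H(X_i\mid Y_i=y_i),\qquad a^-=H(U_1\mid \mathbf Y=\mathbf y),\qquad a^+=H(U_2\mid U_1,\mathbf Y=\mathbf y).
\end{equation*}
Given $\mathbf Y=\mathbf y$, the bits $X_1,X_2$ remain independent and have entropies $a_1,a_2$. Since $(X_1,X_2)\mapsto(U_1,U_2)$ is a bijection, the chain rule gives
\begin{equation}\label{eq:chain}
a^-+a^+=a_1+a_2.
\end{equation}
Conditioning cannot increase entropy, so $a^-\geq H(U_1\mid X_2,\mathbf Y=\mathbf y)=a_1$, and likewise $a^-\geq a_2$. With \eqref{eq:chain}, this shows that $a^+\leq a_1\leq a^-$, and hence that for some $\lambda\in[0,1]$,
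\begin{equation*}
a_1=\lambda a^-+(1-\lambda)a^+,\qquad a_2=(1-\lambda)a^-+\lambda a^+.
\end{equation*}
We apply the concavity of $\phi$ first to these two convex combinations, and then to the average over $U_1$ that defines $a^+$:
\begin{align*}
\phi(a_1)+\phi(a_2)&\geq\phi(a^-)+\phi(a^+)\\
&\geq\phi(a^-)+\sum_{u}\Pr(U_1=u\mid\mathbf Y=\mathbf y)\,\phi\bigl(H(U_2\mid U_1=u,\mathbf Y=\mathbf y)\bigr).
\end{align*}
Now average over $\mathbf y$. By \eqref{eq:rep}, the left side becomes $2F(W)$ and the last line becomes $F(W^-)+F(W^+)$. This proves \eqref{eq:additive}. Consequently,
\begin{equation*}
F(W^-)F(W^+)\leq\left(\frac{F(W^-)+F(W^+)}{2}\right)^2\leq F(W)^2,
\end{equation*}
and taking $-\log$ gives \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}\label{rem:two}
The known version of \eqref{eq:main} for two different B-DMCs (see \cite[Remark~2]{alsan}) follows in the same way. Send $X_i$ through $W_i$, and write $F_i=F(W_i)$ and $F^\pm=F(W_{1,2}^\pm)$, where $W_{1,2}^\pm$ are the resulting channels. The argument above gives $F^-+F^+\leq F_1+F_2$. It also gives $F^-\geq F_i$ for $i=1,2$, since $a^-\geq a_i$ and $\phi$ is non-decreasing. Therefore
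\begin{equation}\label{eq:two}
F^-F^+\leq F^-(F_1+F_2-F^-)=F_1F_2-(F^--F_1)(F^--F_2)\leq F_1F_2.
\end{equation}
That is, $E_0(\rho,W_{1,2}^-)+E_0(\rho,W_{1,2}^+)\geq E_0(\rho,W_1)+E_0(\rho,W_2)$ for all $\rho\geq0$.
\end{remark}

\begin{remark}
For $-1<\rho<0$, Lemma~\ref{lem:rep} is unchanged, and \cite[Lemma~1]{GLM} states that $C\mapsto\phi((1-C)\log 2)$ is concave and non-decreasing on $[0,1]$. With that result in place of Lemma~\ref{lem:concave}, the relations \eqref{eq:main} and \eqref{eq:additive} hold for these $\rho$ as well. So does \eqref{eq:two}, because $F^--F_1$ and $F^--F_2$ are then both non-positive.
\end{remark}

\section*{Appendix}

For $p\in[0,1]$, write $q=1-p$ and
\begin{equation*}
h(p)=-p\log p-q\log q,\qquad g(p)=2^{-\rho}\Bigl(p^{\frac1{1+\rho}}+q^{\frac1{1+\rho}}\Bigr)^{1+\rho},
\end{equation*}
with $0\log0=0$. Both functions are continuous and symmetric about $\frac12$, and $h$ increases strictly from $0$ to $\log2$ on $[0,\frac12]$. Thus the identity
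\begin{equation*}
\phi(h(p))=g(p),\qquad p\in[0,1],
\end{equation*}
defines a continuous function $\phi$ on $[0,\log 2]$ that depends only on $\rho$.

\begin{lemma}\label{lem:rep}
Equation \eqref{eq:rep} holds for every B-DMC $V$ with uniform input $X$ and output $Y$.
\end{lemma}
\begin{IEEEproof}
Fix $y$ and let $p=\Pr(X=0\mid Y=y)$. By Bayes' rule, $V(y\mid0)=2p\Pr(Y=y)$ and $V(y\mid1)=2q\Pr(Y=y)$. The term of $F(V)$ indexed by $y$ in \eqref{eq:F} is therefore $\Pr(Y=y)\,g(p)$. Finally, $g(p)=\phi(h(p))$ and $h(p)=H(X\mid Y=y)$.
\end{IEEEproof}

\begin{lemma}\label{lem:concave}
For $\rho\geq0$, the function $\phi$ is concave and non-decreasing on $[0,\log 2]$.
\end{lemma}
\begin{IEEEproof}
For $0<p<\frac12$, define $t>0$ by $(q/p)^{\frac1{1+\rho}}=e^{2t}$. Then $h'(p)=\log(q/p)=2(1+\rho)t$, and
\begin{align*}
g'(p)&=2^{-\rho}\Bigl(p^{\frac1{1+\rho}}+q^{\frac1{1+\rho}}\Bigr)^{\rho}\Bigl(p^{-\frac{\rho}{1+\rho}}-q^{-\frac{\rho}{1+\rho}}\Bigr)\\
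&=\Bigl(\frac{1+e^{2t}}{2}\Bigr)^{\rho}-\Bigl(\frac{1+e^{-2t}}{2}\Bigr)^{\rho}
=2(\cosh t)^{\rho}\sinh(\rho t),
\end{align*}
where the last step uses $\frac12(1+e^{\pm2t})=e^{\pm t}\cosh t$. Hence
\begin{equation*}
\phi'(h(p))=\frac{g'(p)}{h'(p)}=\frac{(\cosh t)^{\rho}}{1+\rho}\cdot\frac{\sinh(\rho t)}{t}.
\end{equation*}
Both factors are non-negative and non-decreasing in $t>0$, the second because its power series has non-negative coefficients. As $p$ increases, $h(p)$ increases and $t$ decreases. So $\phi'$ is non-negative and non-increasing on $(0,\log2)$, and the lemma follows by continuity at the endpoints.
\end{IEEEproof}

\end{document}
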